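# Convergence of generalized cross-validation for total variation, sparsity and general seminorm penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that generalized cross-validation (GCV) is an order-optimal parameter choice rule for nonsmooth variational regularization of linear inverse problems in Gaussian white noise. The penalty may be any seminorm on whose unit ball the forward operator has entropy numbers of order $j^{-s}$, $s>1/2$. Our bounds concern the reconstruction error at the data-driven parameter. They are non-asymptotic, contain no logarithmic factors, and need no self-similarity of the solution. For $\ell^1$ penalties, GCV is within a constant factor of the best parameter in hindsight. For total variation regularization in computed tomography it attains the minimax rate, and it converges even for limited-angle data. An example shows that the Gaussian assumption cannot be replaced by the finiteness of moments.

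*Keywords:* statistical inverse problems, generalized cross-validation, total variation, sparsity, error estimates

## 1 Introduction

Generalized cross-validation selects a regularization parameter without knowledge of the noise level or of the smoothness of the solution. It goes back to Wahba [30] and Craven & Wahba [8], who used it for linear methods. One minimizes the residual, corrected by a factor involving the trace of the influence matrix. Much of present-day imaging relies instead on nonlinear methods, above all on total variation (TV) and $\ell^1$ penalties. GCV is applied to these by replacing the influence matrix with the Jacobian of the fitted data, see Jansen et al. [15] and Ramani et al. [24]. The trace of this Jacobian is known in closed form for many penalties [25, 28].

Two kinds of guarantees must be kept apart. GCV is designed to make the *prediction error* small. In an ill-posed problem one wants a small *reconstruction error*, and the first does not imply the second. For linear methods, optimality in prediction was shown by K.-C. Li [19]. Reconstruction bounds for a related rule, which uses the noise level, are due to Chernousova & Golubev [7] and H. Li & Werner [17]. Our starting point is the article of Jahn & Kirilin [14]. They obtained an order-optimal reconstruction bound for GCV itself, for spectral cut-off and polynomially decaying singular values. All these arguments rest on linearity and on the singular value decomposition.

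For nonsmooth penalties, the results on risk-based rules known to us concern either the prediction error, as in Bellec & Zhang [2], or problems that are not ill-posed, such as denoising [6, 10] and the Lasso with Gaussian design [22]. For ill-posed problems in white noise, optimal or nearly optimal rates are available when the noise level is known [9, 13, 21]. Other rules that avoid the noise level have been analyzed under deterministic conditions on the noise [16], while the study of Lucka et al. [20] casts doubt on risk-based rules for ill-posed problems. To our knowledge, even the consistency of GCV was open for TV and $\ell^1$ regularization of ill-posed problems.

We prove order-optimality for arbitrary seminorm penalties, with entropy numbers taking the place of singular values. The proof has two main steps. First, up to a small error, GCV minimizes the angle between the residual and the unobserved noise. This is a nonlinear relative of Li's link between GCV and Stein estimators [18]. Second, a small angle excludes undersmoothing, because the residual lies in a multiple of the dual ball of the penalty, and white noise is far from small multiples of that ball. This is a variant of Bellec's noise barrier [1]. We then apply the result to tomography, including the discretization error.

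## 2 Setting and main result

Let $X$ be a real vector space, $K_m:X\to\mathbb R^m$ a linear map (the discretized forward operator), and $J:X\to[0,\infty]$ a seminorm that may take the value $\infty$. Norms and inner products without subscript are Euclidean. We observe
$$g^\delta=K_mf^\dagger+\delta\varepsilon,\qquad \varepsilon\sim N(0,I_m),\tag{1}$$
where $f^\dagger\in X$ and $\delta>0$ are unknown. For $\alpha>0$ let
$$f_\alpha\in\arg\min_{f\in X}\ \tfrac12\|K_mf-g^\delta\|^2+\alpha J(f).\tag{2}$$
We assume that minimizers exist for all data. Our results hold for every choice of them.

Comparing $f_\alpha$ with $f_\alpha+tf$ and with $(1-t)f_\alpha$ shows that the residual $r_\alpha:=g^\delta-K_mf_\alpha$ satisfies
$$r_\alpha\in\alpha\mathcal D,\qquad (r_\alpha,K_mf_\alpha)=\alpha J(f_\alpha),\tag{3}$$
where $\mathcal D:=\{p\in\mathbb R^m:(p,K_mf)\le J(f)\text{ for all }f\}$. Hence $r_\alpha$ is the projection of $g^\delta$ onto the closed convex set $\alpha\mathcal D$. The map $g^\delta\mapsto K_mf_\alpha$ is therefore 1-Lipschitz and is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,\alpha\mathcal D)^2$. Almost everywhere it has a symmetric Jacobian with eigenvalues in $[0,1]$. We denote its trace by $\mathrm{df}(\alpha)$.

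For a finite grid $A\subset(0,\infty)$, the GCV parameter is
$$\alpha_{\rm gcv}\in\mathop{\arg\min}_{\alpha\in A,\ \mathrm{df}(\alpha)\le m/2}\Psi(\alpha),\qquad \Psi(\alpha):=\frac{\|r_\alpha\|^2}{(1-\mathrm{df}(\alpha)/m)^2},\tag{4}$$
and $f_{\rm gcv}:=f_{\alpha_{\rm gcv}}$. If no grid point is feasible, we take $\alpha_{\rm gcv}=\max A$. The constraint corresponds to the restriction $k\le m/2$ on the truncation index in [14].

Let $\mathcal N:=K_m(\ker J)$ have dimension $d$, let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$, and put $B:=\{\Pi K_mf:J(f)\le1\}$. The entropy number $e_j$ is the infimum of all $r$ such that $2^j$ Euclidean balls of radius $r$ cover $B$. We assume polynomial ill-posedness in the sense that, for some $s>1/2$,
$$e_j\le C_0j^{-s}\quad(j\in\mathbb N),\qquad e_j\ge c_0j^{-s}\quad(1\le j\le m).\tag{5}$$
If $J$ is a Hilbert norm, this holds when $K_m$ has $m$ singular values of order $j^{-s}$.

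Throughout, neighbouring points of $A$ differ by a factor of at most $2$, and
$$\min A\le\delta m^{1/2-s},\qquad \max A\ge\delta.\tag{6}$$
For example, the single grid $\{2^k:|k|\le m\}$ serves all $\delta\in[m^{s-1/2}2^{-m},2^m]$.

We call a real number $n\ge1$ *admissible for $f^\dagger$ with comparison element $\tilde f$* if $J(\tilde f)<\infty$ and
$$\|K_m(\tilde f-f^\dagger)\|\le\delta\sqrt n,\tag{7}$$
$$\tfrac12J(f-\tilde f)\le J(f)-J(\tilde f)+n^s\big(\|K_m(f-\tilde f)\|+\delta\sqrt n\big)\quad\text{for all }f\in X.\tag{8}$$
Every larger number is then admissible too. The number $n$ plays the role of the oracle truncation index. Condition (8) is a variational source condition, cf. [4, 13]. By the triangle inequality it holds whenever $2J(\tilde f)\le\delta n^{s+1/2}$. We allow $J(f^\dagger)=\infty$.

The letters $c,C$ denote positive constants that depend only on $s,c_0,C_0,d$ and may change from line to line. Our main result is the following.

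**Theorem 2.1.** *Assume (5) and (6). Let $n\le cm$ be admissible for $f^\dagger$ with comparison element $\tilde f$. Then, with probability at least $1-C|A|e^{-cn}$,*
$$\alpha_{\rm gcv}\ge c\,\delta n^{1/2-s},\qquad \|K_m(f_{\rm gcv}-\tilde f)\|\le C\delta\sqrt n,\qquad J(f_{\rm gcv}-\tilde f)\le C\delta n^{s+1/2}.$$

The last bound has the order $\delta\sqrt n/e_n$. It is the counterpart of the bound $\delta\sqrt n/\sigma_n$ for spectral cut-off.

If we know only that $J(f^\dagger)\le\rho$, we may take $\tilde f=f^\dagger$ and $n=(2\rho/\delta)^{2/(2s+1)}$, provided $1\le n\le cm$. This gives
$$J(f_{\rm gcv}-f^\dagger)\le C\rho,\qquad\|K_m(f_{\rm gcv}-f^\dagger)\|\le C\rho^{\frac1{2s+1}}\delta^{\frac{2s}{2s+1}}.\tag{9}$$
Thus every conditional stability estimate on the balls of $J$ yields an error bound for GCV.

The theorem is optimal for each pair $(K_m,J)$ satisfying (5). To state this, we replace the Hilbert scale of the linear theory by the real interpolation seminorms
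$$|f|_\theta:=\sup_{\lambda>0}\ \lambda^{-\theta}\inf_{v\in X}\big(\|K_m(f-v)\|+\lambda J(v)\big),\qquad 0\le\theta\le1.$$

**Corollary 2.2.** *Assume (5) and (6). Let $0\le\theta\le\nu\le1$ and $n:=(4\rho/\delta)^{2/(2s\nu+1)}$, with $C\le n\le cm$. If $|f^\dagger|_\nu\le\rho$, then with probability at least $1-C|A|e^{-cn}$,*
$$|f_{\rm gcv}-f^\dagger|_\theta\le C\rho\,(\delta/\rho)^{\frac{2s(\nu-\theta)}{2s\nu+1}}.$$
*Conversely, for every estimator there is an $f^\dagger$ with $|f^\dagger|_\nu\le\rho$ whose error is at least a constant multiple of this bound with probability at least $1/2$.*

For sparsity penalties we obtain an oracle inequality for individual solutions. Let $X=\ell^1$ and $J=\|\cdot\|_1$; weights can be absorbed into $K_m$. Suppose that, for some $b>0$,
$$c_b\sum_{j\le m}j^{-2b}f_j^2\le\|K_mf\|^2\le C_b\sum_{j\le m}j^{-2b}f_j^2\qquad\text{for all }f.\tag{10}$$
The operator need not be diagonal. Condition (10) describes, for instance, a wavelet–vaguelette decomposition with the data projected onto the span of the first $m$ dual vaguelettes. Define
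$$n^\dagger:=\min\Big\{n\ge1:\ \exists\,S\subset\{1,\dots,m\}\text{ with }\sum_{j\in S}j^{2b}\le n^{2b+1},\ \sum_{j\notin S}|f_j^\dagger|\le\delta n^{b+1}\Big\}.$$
If $f^\dagger$ has infinite support, then $n^\dagger\to\infty$ as $\delta\to0$.

**Corollary 2.3.** *Assume (10), and (6) with $s=b+1/2$. For every $f^\dagger\in\ell^1$ with $n^\dagger\le cm$,*
$$\mathbb P\Big(\|f_{\rm gcv}-f^\dagger\|_1\le C\inf_{\alpha>0}\|f_\alpha-f^\dagger\|_1\Big)\ge1-C|A|e^{-cn^\dagger},$$
*where the constants depend only on $b,c_b,C_b$.*

The benchmark here is the best parameter for the given solution and the given realization of the noise.

The linear theory of [14] is formulated for i.i.d. noise with finite variance. For nonlinear methods this generality is impossible, as Laplace noise already shows.

**Proposition 2.4.** *Let $J=\|\cdot\|_1$, $K_mf=(j^{-1/2}f_j)_{j\le m}$, $f^\dagger=0$, $\delta=m^{-1/2}$ and $A=\{2^k:|k|\le m\}$. Let the $\varepsilon_j$ be i.i.d. with a density, mean zero, unit variance and $4<\mathbb E\varepsilon_1^4<\infty$. Then $\|f_{\rm gcv}\|_1\to\infty$ in probability as $m\to\infty$.*

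For Gaussian noise the same error tends to zero, by Theorem 2.1 with $n=(\log m)^2$. The proposition is proved in Appendix B.

## 3 Application to an integral equation

We consider computed tomography with a TV penalty. Let $\mathbb D\subset\mathbb R^2$ be the unit disc and $X=L^2(\mathbb D)$, with functions extended by zero. Let $J(f)=|Df|(\mathbb R^2)$ be the total variation. The Radon transform is
$$(Rf)(\varphi,t)=\int_{\mathbb R}f(t\omega+u\omega^\perp)\,du,\qquad\omega=(\cos\varphi,\sin\varphi).$$
It is measured on $Z=[0,\Phi]\times[-1,1]$, where $0<\Phi\le\pi$. We divide both sides of $Z$ into $l$ equal parts, obtaining $m=l^2$ cells $Q_j$, and set
$$(K_mf)_j:=|Q_j|^{-1/2}\int_{Q_j}Rf.$$
Noise of fixed variance on the cell averages corresponds to $\delta\asymp m^{-1/2}$. Minimizers in (2) exist, because the balls of $J$ are compact in $L^1(\mathbb D)$ and bounded in $L^2(\mathbb D)$. In this application the constants depend only on $\Phi$.

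**Proposition 3.1.** *For $m\ge C$, condition (5) holds with $s=3/4$ and $d=0$. If $\Phi=\pi$, then for all $u\in X$ and $1\le N\le\sqrt m$,*
$$\|u\|_{L^1}\le CN^{1/2}\|K_mu\|+C\Big(\frac1N+\frac{N^2}m\Big)J(u).\tag{11}$$

The proof is given in Appendix A.

For $0<\nu\le1$, let $\mathcal X_{\nu,\rho}$ consist of all $f\in X$ such that for every $N\ge1$ there is an $f^{(N)}\in X$ with
$$N^{-1}J(f^{(N)})+\|f-f^{(N)}\|_{L^1}+N^{1/2}\|f-f^{(N)}\|_{H^{-1/2}(\mathbb R^2)}\le\rho N^{-\nu}.$$
The class $\mathcal X_{1,\rho}$ contains all images of total variation at most $\rho$. The classes with $\nu<1$ also allow rougher images, of infinite variation.

**Theorem 3.2.** *Assume (6) with $s=3/4$.*

*(i) Let $\Phi=\pi$ and $N:=(\rho/\delta)^{2/(2\nu+3)}$, with $C\le N\le c\sqrt m$. For every $f^\dagger\in\mathcal X_{\nu,\rho}$, with probability at least $1-C|A|e^{-cN^2}$,*
$$\|f_{\rm gcv}-f^\dagger\|_{L^1}\le C\rho^{\frac3{2\nu+3}}\delta^{\frac{2\nu}{2\nu+3}}\big(1+Nm^{-1/3}\big).$$

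*(ii) In the same situation, every estimator has, for some $f^\dagger\in\mathcal X_{\nu,\rho}$, an $L^1$ error of at least $c\rho^{3/(2\nu+3)}\delta^{2\nu/(2\nu+3)}$ with probability at least $1/2$.*

*(iii) Let $\Phi\in(0,\pi]$ be arbitrary and $J(f^\dagger)<\infty$. If $\delta\to0$, $m\delta^{4/5}\to\infty$ and $\delta^{4/5}\log|A|\to0$, then $\|f_{\rm gcv}-f^\dagger\|_{L^1}\to0$ in probability.*

The term $Nm^{-1/3}$ is the discretization error. It stays bounded for all $\nu$ when $\delta\gtrsim\rho m^{-1/2}$, so GCV is then minimax optimal without knowing $\delta$, $\rho$ or $\nu$. For $\nu=1$ the rate is $\delta^{2/5}$. Del Álamo & Munk [9] obtained this rate up to logarithmic factors, for a multiscale TV estimator that uses $\delta$.

Part (iii) covers limited-angle tomography, which is severely ill-posed. This is possible because (5) does not require any stability estimate.

## 4 Proofs

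We abbreviate $K=K_m$. A probability bound $1-Ce^{-cn}$ is void for bounded $n$ once $C$ is large, so we may assume that $n$ exceeds any given constant.

### 4.1 Proof of Theorem 2.1

Dividing the data, $f^\dagger$, $\tilde f$, $f_\alpha$ and $\alpha$ by $\delta$, we may assume $\delta=1$. Put $h_\alpha:=K(f_\alpha-f^\dagger)$, so that $r_\alpha=\varepsilon-h_\alpha$.

We use the following standard facts, see [3]. Let $T$ be a subset of the Euclidean unit ball with covering numbers $N(T,u)$, and let $W=\sup_{z\in T}(\varepsilon,z)$.

- Dudley's inequality: $\mathbb EW\le C\int_0^1\sqrt{\log N(T,u)}\,du$.
- Sudakov's inequality: $\mathbb EW\ge cu\sqrt{\log M}$ if $T$ contains $M$ points at mutual distance at least $u$.
- Concentration: $\mathbb P(|W-\mathbb EW|\ge x)\le2e^{-x^2/2}$, and $\mathbb P(|\|\varepsilon\|^2-m|\ge tm)\le2e^{-mt^2/8}$ for $0<t<1$.

For real $k\ge1$ set
$$W_k:=\sup\{(\varepsilon,Kf):\|Kf\|\le1,\ J(f)\le k^s\}.$$

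**Proposition 4.1.** *There is a constant $a\ge2$ such that, for $1\le n\le m$, the event*
$$\Omega_n:=\Big\{\tfrac m2\le\|\varepsilon\|^2\le2m,\quad W_k\le a\sqrt k\ \ \forall k\ge n,\quad W_k>\sqrt k/a\ \ \forall k\in[n,m]\Big\}$$
*has probability at least $1-Ce^{-cn}$.*

*Proof.* By (5),
$$\log_2N(B,u)\le1+(C_0/u)^{1/s}.\tag{12}$$
We split $Kf$ into its components in $\mathcal N$ and $\mathcal N^\perp$ and apply Dudley's inequality to the second. Since $s>1/2$,
$$\mathbb EW_k\le\sqrt d+C\int_0^1\sqrt{1+ku^{-1/s}}\,du\le C\sqrt k.$$

For the lower bound we pass from global to local packings, as in [31]. Let $2\le k\le m$ and $j=\lfloor k\rfloor$. A maximal subset of $B$ with mutual distances exceeding $c_0j^{-s}/2$ has more than $2^j$ points, since the balls of this radius around its points cover $B$. The set $B$ is also covered by $2^{\lceil j/2\rceil}$ balls of radius $2^{s+1}C_0j^{-s}$. One of these contains $M\ge2^{\lfloor j/2\rfloor}$ of the points, say $z_1,\dots,z_M$.

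Now $B$ is convex, symmetric and contained in $K\{J\le1\}$. Multiply the points $(z_i-z_1)/2\in B$ by $j^s\min\{1,2^{-s-1}/C_0\}$ and take preimages. This gives $w_1,\dots,w_M\in X$ and a constant $c_*>0$ with $\log M\ge c_*k$ and
$$Kw_i\in\mathcal N^\perp,\quad\|Kw_i\|\le1,\quad J(w_i)\le k^s,\quad\|K(w_i-w_{i'})\|\ge c_*\ \ (i\ne i').\tag{13}$$
Sudakov's inequality yields $\mathbb EW_k\ge c\sqrt k$.

By concentration, $|W_k-\mathbb EW_k|\le\frac12\mathbb EW_k$ with probability at least $1-2e^{-ck}$. Take a union bound over the integers in $[\lfloor n\rfloor,m]$ and use that $W_k$ is nondecreasing in $k$. The bounds on $\|\varepsilon\|^2$ fail with probability at most $2e^{-m/32}$. For $k>m$ they give $W_k\le\|\varepsilon\|\le\sqrt{2k}$. ∎

On $\Omega_n$, homogeneity and symmetry give
$$|(\varepsilon,Kf)|\le a\sqrt k\,\|Kf\|+ak^{1/2-s}J(f)\qquad(f\in X,\ k\ge n).\tag{14}$$
The lower bound on $W_k$ gives, for $k\in[n,m]$ and $\beta>0$,
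$$\varepsilon=p+z,\quad p\in\beta\mathcal D\qquad\Longrightarrow\qquad\sqrt k/a<\beta k^s+\|z\|.\tag{15}$$

Stein's formula states that $\mathrm{df}(\alpha)$ and $(\varepsilon,h_\alpha)$ have the same mean, and the variance of their difference is computed in [2]. We need an exponential bound. It follows from the Gaussian change of variables, a classical device in stochastic analysis [27].

**Proposition 4.2.** *For fixed $\alpha>0$ and $0<t\le1/2$, with probability at least $1-2e^{-t^2n}$,*
$$|\mathrm{df}(\alpha)-(\varepsilon,h_\alpha)|\le t\big(\mathrm{df}(\alpha)+\|h_\alpha\|^2+n\big).\tag{16}$$

*Proof.* Regard $h=h_\alpha$ as a 1-Lipschitz function of $\varepsilon$, and let $\tau=\pm t$. The map $x\mapsto x+\tau h(x)$ is a bi-Lipschitz bijection of $\mathbb R^m$. Substituting it into the integral of the Gaussian density gives
$$\mathbb E\Big[\det(I+\tau Dh)\exp\big(-\tau(\varepsilon,h)-\tfrac12\tau^2\|h\|^2\big)\Big]=1.$$
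The eigenvalues of $Dh$ lie in $[0,1]$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence the determinant is at least $\exp((\tau-\tau^2)\mathrm{df})$, and
$$\mathbb E\exp\big(\tau(\mathrm{df}-(\varepsilon,h))-t^2(\mathrm{df}+\|h\|^2)\big)\le1.$$
Markov's inequality for both signs proves the claim. ∎

The next two lemmas are deterministic. They hold simultaneously for all $\alpha$ on
$$\Omega_n':=\Omega_n\cap\{|(\varepsilon,K(\tilde f-f^\dagger))|\le n\}.$$
By (7), this event still has probability at least $1-Ce^{-cn}$. The first lemma starts from the usual basic inequality for penalized least squares [29].

**Lemma 4.3.** *Let $k\ge n$ and $\alpha_k:=4ak^{1/2-s}$. On $\Omega_n'$ we have $\|h_\alpha\|\le C\sqrt k$ for $\alpha\in[\alpha_k,2\alpha_k]$. Moreover, for all $\alpha\ge\alpha_k$,*
$$J(f_\alpha-\tilde f)\le Ck^s\big(\|h_\alpha\|+\sqrt k\big),\qquad|(\varepsilon,h_\alpha)|\le C\sqrt k\big(\|h_\alpha\|+\sqrt k\big).\tag{17}$$

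*Proof.* Put $u=f_\alpha-\tilde f$ and $x=\|Ku\|$. By (7), $x$ and $\|h_\alpha\|$ differ by at most $\sqrt k$.

First let $\alpha\in[\alpha_k,2\alpha_k]$. By (3),
$$\alpha\big(J(f_\alpha)-J(\tilde f)\big)\le(r_\alpha,Ku)=(\varepsilon,Ku)+(K(f^\dagger-\tilde f),Ku)-x^2.$$
By (14) and (7), the right side is at most $(a+1)\sqrt k\,x+\frac\alpha4J(u)-x^2$. By (8) and $\alpha k^s\le8a\sqrt k$, the left side is at least $\frac\alpha2J(u)-8a\sqrt k\,(x+\sqrt k)$. Therefore
$$x^2+\tfrac\alpha4J(u)\le(9a+1)\sqrt k\,x+8ak.$$
This gives $x\le C\sqrt k$ and $J(u)\le Ck^{s+1/2}$.

Now let $\alpha\ge\alpha_k$ be arbitrary. Adding the minimality inequalities for two parameters shows that $J(f_\alpha)$ is nonincreasing in $\alpha$. Hence
$$J(f_\alpha)\le J(f_{\alpha_k})\le J(\tilde f)+Ck^{s+1/2}.$$
Inserting this into (8) proves the first bound in (17). The second follows from (14) applied to $u$, since $|(\varepsilon,h_\alpha)|\le|(\varepsilon,Ku)|+n$. ∎

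We now decompose the prediction error along the noise:
$$h_\alpha=\kappa_\alpha\varepsilon+h_\alpha^\perp,\qquad\kappa_\alpha:=\frac{(\varepsilon,h_\alpha)}{\|\varepsilon\|^2}.$$
Thus $\|h_\alpha^\perp\|$ is the distance of the residual from the line $\mathbb R\varepsilon$. Set
$$L_\alpha:=\|h_\alpha^\perp\|^2+n,\qquad E_\alpha:=\|h_\alpha\|^2+|(\varepsilon,h_\alpha)|+n.$$

**Lemma 4.4.** *There are constants $c_1\le1\le C_1$ such that, on $\Omega_n'$, every $\alpha$ with $\kappa_\alpha\le3/4$ and $L_\alpha\le c_1m$ satisfies*
$$\alpha\ge cL_\alpha^{1/2-s},\qquad E_\alpha\le C_1L_\alpha,\qquad J(f_\alpha-\tilde f)\le CL_\alpha^{s+1/2}.$$

*Proof.* We drop the index $\alpha$. Since $r=(1-\kappa)\varepsilon-h^\perp$, we have
$$\varepsilon=\frac r{1-\kappa}+\frac{h^\perp}{1-\kappa}.$$
The first term lies in $4\alpha\mathcal D$, and the second has norm at most $4\sqrt L$. Put $k_1:=64a^2L$, which lies in $[n,m]$ if $c_1\le1/(64a^2)$. Then (15) gives $8\sqrt L<4\alpha k_1^s+4\sqrt L$, that is,
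$$\alpha>\frac{k_1^{1/2-s}}{8a}=\alpha_k\qquad\text{for }k:=(32a^2)^{1/(s-1/2)}k_1.$$
So (17) applies with this $k$, which is a constant multiple of $L$. Consequently
$$\|h\|^2=\|h^\perp\|^2+\frac{(\varepsilon,h)^2}{\|\varepsilon\|^2}\le L+C\frac Lm\big(\|h\|^2+L\big).$$
If $c_1$ is small enough that $CL/m\le1/2$, we obtain $\|h\|^2\le3L$. The remaining assertions follow from (17). ∎

*Proof of Theorem 2.1.* Fix $t:=\min\{c_1/512,\ 1/(32C_1)\}$. We work on the part of $\Omega_n'$ where $|\|\varepsilon\|^2-m|\le tm$ and (16) holds for all $\alpha\in A$. It has probability at least $1-C|A|e^{-cn}$. Since $t\le1/2$, inequality (16) implies
$$\mathrm{df}(\alpha)\le2|(\varepsilon,h_\alpha)|+\|h_\alpha\|^2+n\qquad(\alpha\in A).\tag{18}$$

*Step 1: a good competitor.* As $n$ is large, $m^{1/2-s}\le\alpha_n\le1$. By (6), the grid contains a point $\alpha^*\in[\alpha_n,2\alpha_n]$. Lemma 4.3 and (18) give $E_{\alpha^*}\le Cn$ and $\mathrm{df}(\alpha^*)\le Cn$. Hence $\alpha^*$ is feasible in (4) when $n\le cm$. Using $(1-x)^{-2}\le1+6x$ on $[0,1/2]$, we get
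$$\Psi(\alpha_{\rm gcv})\le\Psi(\alpha^*)\le\big(\|\varepsilon\|^2+2E_{\alpha^*}\big)\Big(1+\frac{6\,\mathrm{df}(\alpha^*)}m\Big)\le\|\varepsilon\|^2+C_2n.\tag{19}$$
We decrease $c$ so that $(C_2+1)n\le c_1m/2$.

*Step 2: GCV aligns the residual with the noise.* From now on all quantities are evaluated at $\alpha_{\rm gcv}$, and $\mu:=\mathrm{df}/m\le1/2$. By (19), $\|r\|^2\le3m$. Hence $\|h\|^2\le10m$ and $E\le16m$. By (16) and (18),
$$\|\varepsilon\|^2|\kappa-\mu|\le|(\varepsilon,h)-\mathrm{df}|+\mu\big|m-\|\varepsilon\|^2\big|\le t\big(2\,\mathrm{df}+\|h\|^2+n\big)\le4tE.$$
In particular $|\kappa-\mu|\le128t\le1/4$, so $\kappa\le3/4$. Furthermore,
$$\Psi=\|\varepsilon\|^2\Big(1+\frac{\mu-\kappa}{1-\mu}\Big)^2+\frac{\|h^\perp\|^2}{(1-\mu)^2}\ge\|\varepsilon\|^2-16tE+\|h^\perp\|^2.$$
Comparison with (19) yields
$$L\le(C_2+1)n+16tE.\tag{20}$$

*Step 3: absorption.* Inserting $E\le16m$ into (20) shows that $L\le c_1m$. Thus Lemma 4.4 applies and gives $E\le C_1L$. A second use of (20) gives $L\le(C_2+1)n+L/2$, so $L\le Cn$. The three assertions now follow from Lemma 4.4 and (7). ∎

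**Remark 4.5.** Lemma 4.4 does not involve GCV. Since $\|h_\alpha^\perp\|\le\|h_\alpha\|$ and $\kappa_\alpha\le\|h_\alpha\|/\|\varepsilon\|$, the same reconstruction bounds hold for every rule whose prediction error is at most $C\delta\sqrt n$.

**Remark 4.6.** The theorem also covers the randomized trace of Girard [12]. Replace $\mathrm{df}$ by $\widehat{\mathrm{df}}=(\xi,Dh\,\xi)$ with an independent $\xi\sim N(0,I_m)$. Conditionally on $\varepsilon$, we have $\mathbb E e^{\tau(\widehat{\mathrm{df}}-\mathrm{df})}\le e^{2\tau^2\mathrm{df}}$ for $|\tau|\le1/4$. So for $t\le1/4$, inequality (16) holds for $\widehat{\mathrm{df}}$, with $6t$ in place of $t$, with probability at least $1-4e^{-t^2n}$. The proof used only this inequality and nonnegativity.

### 4.2 Proof of Corollary 2.2

Put $\lambda=n^{-s}$, so that $4\rho\lambda^\nu=\delta\sqrt n$. The asserted rate equals $\delta n^{s\theta+1/2}$ up to constants.

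As in [21], we take a near-minimizer in the definition of $|f^\dagger|_\nu$ as comparison element:
$$\|K(f^\dagger-\tilde f)\|+\lambda J(\tilde f)\le2\rho\lambda^\nu.$$
Then $n$ is admissible. Since $|u|_\theta\le\|Ku\|^{1-\theta}J(u)^\theta$, Theorem 2.1 gives $|f_{\rm gcv}-\tilde f|_\theta\le C\delta n^{s\theta+1/2}$.

For $f^\dagger-\tilde f$, the infimum in the definition of $|\cdot|_\theta$ at a parameter $\lambda'\ge\lambda$ is at most $2\rho\lambda^\nu$. For $\lambda'\le\lambda$ it is at most $\rho\lambda'^\nu+\lambda'J(\tilde f)\le3\rho\lambda'^\nu$. Hence $|f^\dagger-\tilde f|_\theta\le3\rho\lambda^{\nu-\theta}\le\delta n^{s\theta+1/2}$, which proves the upper bound.

For the lower bound we use Fano's inequality [26] in the following form.

> **(F)** Suppose that $M\ge16$ elements $f_i$ satisfy $\|Kf_i\|^2\le\frac18\delta^2\log M$ and have mutual distance at least $2\Delta$ in some seminorm. Then every estimator has, for one of the $f_i$, an error of at least $\Delta$ with probability at least $1/2$.

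Take the family (13) with $k=n$, and let $0<\eta\le c_*/16$. If $|w_i-w_{i'}|_\theta\le\eta n^{s\theta}$, then the choice $\lambda=n^{-s}$ shows that $K(w_i-w_{i'})$ lies within distance $2\eta$ of $2\eta n^sB$. By (12), this neighbourhood is covered by $2^{1+C\eta^{1/s}n}$ balls of radius $c_*/4$. For fixed $i'$, each ball contains at most one of the points $K(w_i-w_{i'})$.

For a small constant $\eta$ and large $n$, greedy selection therefore leaves at least $e^{c_*n/2}$ elements whose mutual $|\cdot|_\theta$-distances exceed $\eta n^{s\theta}$. Multiply them by $\gamma\delta\sqrt n$. The resulting elements satisfy $|f_i|_\nu\le4\gamma\rho$ and $\|Kf_i\|^2\le\gamma^2\delta^2n$. For a small constant $\gamma$, (F) gives the claim. ∎

### 4.3 Proof of Corollary 2.3

We first record a volume estimate for the case $\ker J=\{0\}$. Suppose that $\|Kf\|\ge\beta J(f)$ on a subspace of dimension at least $\gamma j$. Then $B$ contains a Euclidean ball of radius $\beta$ and of that dimension, so
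$$e_j\ge2^{-1/\gamma}\beta.\tag{21}$$

Let $s=b+1/2$. Applying (21) to the first $j$ coordinates gives the lower bound in (5). The upper bound follows from Carl's theorem [5] that the diagonal operator $(j^{-b}):\ell^1\to\ell^2$ has entropy numbers $O(j^{-b-1/2})$.

Again let $\delta=1$. With $S$ from the definition of $n^\dagger$, the triangle inequality gives, as in [4],
$$\|f-f^\dagger\|_1\le\|f\|_1-\|f^\dagger\|_1+2\sum_{j\in S}|f_j-f_j^\dagger|+2\sum_{j\notin S}|f_j^\dagger|.$$
By Cauchy–Schwarz and (10), the sum over $S$ is at most $C(n^\dagger)^s\|K(f-f^\dagger)\|$. Hence $Cn^\dagger$ is admissible with $\tilde f=f^\dagger$. Theorem 2.1 gives $\|f_{\rm gcv}-f^\dagger\|_1\le C(n^\dagger)^{s+1/2}$.

It remains to show that no parameter does essentially better. We claim that for $1\le n\le n^\dagger$, on $\Omega_n$,
$$\|f_\alpha-f^\dagger\|_1\le n^{s+1/2}\text{ for some }\alpha>0\qquad\Longrightarrow\qquad n^\dagger\le C_3n,\tag{22}$$
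with a constant $C_3\ge1$. The choice $n=n^\dagger/(2C_3)$ then finishes the proof.

Let $\alpha$ be as in (22) and $h=h_\alpha$. By (14) and (3),
$$\|h\|^2=(\varepsilon,h)-(r_\alpha,h)\le a\sqrt n\,\|h\|+an+\alpha n^{s+1/2},$$
so $\|h\|^2\le C(n+\alpha n^{s+1/2})$. If $\alpha\le n^{1/2-s}$, then $\|h\|\le C\sqrt n$. In that case we apply (15) to $\varepsilon=r_\alpha+h$, with $k$ a large constant multiple of $n$, and get $\alpha\ge cn^{1/2-s}$. Thus in every case
$$\alpha\ge cn^{1/2-s},\qquad\|h\|^2\le C\alpha n^{s+1/2}.\tag{23}$$

Now let $S\subset\{1,\dots,m\}$ be the support of $f_\alpha$. Put $v_j=j^{2b}\operatorname{sign}(f_{\alpha,j})$ and $V^2:=\sum_{j\in S}j^{2b}=\|v\|_1$. Then $\|Kv\|\le CV$ by (10).

By (3), the $j$-th column of $K$ has inner product $\alpha\operatorname{sign}(f_{\alpha,j})$ with $r_\alpha$ for each $j\in S$. By (23), we can choose a constant multiple $k\ge n$ of $n$ with $ak^{1/2-s}\le\alpha/2$. Then (14) gives
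$$\alpha V^2=(\varepsilon-h,Kv)\le C\big(\sqrt n+\|h\|\big)V+\tfrac\alpha2V^2.$$
With (23) we conclude that $V\le Cn^s$. Also $\sum_{j\notin S}|f_j^\dagger|\le\|f_\alpha-f^\dagger\|_1\le n^{s+1/2}$. Hence $S$ is a valid set in the definition of $n^\dagger$ at the level $C_3n$, which proves (22). ∎

### 4.4 Proof of Theorem 3.2

We use the smoothing estimate [23, Theorem II.5.1]
$$\|K_mf\|\le\|Rf\|_{L^2(Z)}\le C\|f\|_{H^{-1/2}(\mathbb R^2)}\qquad(f\in X).\tag{24}$$
We also need a technical claim, proved in Appendix A. For every $M\in\mathbb N$ there is a linear map $y\mapsto F_y$ from $\mathbb R^{M^2}$ to $C_c^\infty(\mathbb D)$ with
$$\begin{gathered}\|F_y\|_{L^1}\asymp M^{-2}\|y\|_1,\qquad J(F_y)\le C\|y\|,\\ \|F_y\|_{H^{\pm1/2}}\le CM^{-1\pm1/2}\|y\|,\qquad\|RF_y\|_{L^2(Z)}\ge cM^{-3/2}\|y\|.\end{gathered}\tag{25}$$

(i) Let $\tilde f$ be the approximation of $f^\dagger$ at level $N$. Since $\rho=\delta N^{\nu+3/2}$, we have $\|K_m(\tilde f-f^\dagger)\|\le C\delta N$ and $J(\tilde f)\le\delta N^{5/2}$. Hence $n=CN^2$ is admissible. For $u=f_{\rm gcv}-\tilde f$, Theorem 2.1 gives
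$$\|K_mu\|\le C\rho N^{-\nu-1/2},\qquad J(u)\le C\rho N^{1-\nu}.$$
Inequality (11), with $\min\{N,m^{1/3}\}$ in place of $N$, yields $\|u\|_{L^1}\le C\rho N^{-\nu}(1+Nm^{-1/3})$. It remains to add $\|\tilde f-f^\dagger\|_{L^1}\le\rho N^{-\nu}$.

(ii) Let $M=\lceil N\rceil$ and $f=\gamma\rho N^{-\nu}F_y$ with $y\in\{\pm1\}^{M^2}$. Choose $f^{(N')}=f$ for $N'\ge N$ and $f^{(N')}=0$ for $N'<N$. Then (25) shows that $f\in\mathcal X_{\nu,\rho}$ if $\gamma$ is a small constant. Moreover, $\|K_mf\|\le C\gamma\delta N$ by (24).

By the Varshamov–Gilbert bound [26, Lemma 2.9], there are at least $2^{M^2/8}$ sign vectors that differ pairwise in at least $M^2/8$ entries. The corresponding functions have mutual $L^1$ distance at least $c\gamma\rho N^{-\nu}$. For small $\gamma$, (F) gives the claim.

(iii) Fix $\rho>J(f^\dagger)$. By (9), with probability tending to one, the error $u$ satisfies $J(u)\le C\rho$ and $\|K_mu\|\le C\rho^{2/5}\delta^{3/5}$. So it suffices to show that $\|u_i\|_{L^1}\to0$ whenever $J(u_i)$ is bounded, $m_i\to\infty$ and $\|K_{m_i}u_i\|\to0$.

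Every subsequence has a further subsequence converging in $L^1$ to some $u$. The cell averages of $Ru_i$ then converge in $L^1(Z)$ both to $Ru$ and to $0$. By the Fourier slice theorem, $\hat u$ vanishes on an open cone. Since $\hat u$ is analytic, $u=0$. ∎

## 5 Concluding remarks

The optimality of GCV for polynomially ill-posed problems depends neither on linearity nor on a singular value decomposition. In Gaussian noise it holds for every seminorm penalty satisfying the entropy condition (5). This justifies the use of the unmodified GCV functional for TV and sparsity regularization under that condition. The results have three limitations: the constants are not explicit, the minimization runs over a finite (possibly exponentially large) grid, and the discretization must satisfy $n\le cm$. We have not carried out numerical experiments.

**Future work.** In view of Proposition 2.4, one should look for a version of the rule that is robust to the noise distribution. Sign constraints and nonlinear forward operators are not covered. Finally, for TV we have shown that $J(f_{\rm gcv})$ stays bounded, but we do not know whether it converges to $J(f^\dagger)$.

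## Appendix

### A Proof of Proposition 3.1 and of claim (25)

Let $P$ be the orthogonal projection in $L^2(Z)$ onto the functions that are constant on each cell, so that $\|K_mf\|=\|PRf\|_{L^2(Z)}$. For smooth compactly supported $f$, with $x^\perp=(-x_2,x_1)$,
$$\partial_tRf=\omega\cdot R(\nabla f),\qquad\partial_\varphi Rf=R(x^\perp\cdot\nabla f)=R\big(\operatorname{div}(x^\perp f)\big).\tag{26}$$

*Claim (25).* By the Fourier slice theorem, $\|Rf\|_{L^2(Z)}^2$ is a constant multiple of $\int_\Gamma|\hat f(\xi)|^2|\xi|^{-1}d\xi$, where $\Gamma$ is the double cone of directions $\varphi\in[0,\Phi]$. Choose a square $Q=\xi^*+[0,2\pi]^2\subset\Gamma$ that avoids the line $\xi_1=0$. Choose $0\le\chi\in C_c^\infty((0,1)^2)$ with support so small that $\hat\chi$ has no zero on $Q$. Put $\psi=\partial_1\chi$ and
$$F_y(x):=\sum_{k\in\{0,\dots,M-1\}^2}y_k\,\psi(2Mx-k).$$

The summands have disjoint supports in $\mathbb D$. This gives the first two assertions, and also $\|F_y\|_{H^\sigma}\le CM^{\sigma-1}\|y\|$ for $\sigma=0,1$. The same bound holds for $\sigma=-1$ because $\psi$ is a derivative. Interpolation gives it for $\sigma=\pm1/2$. Finally,
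$$\hat F_y(2M\xi)=(2M)^{-2}\hat\psi(\xi)\sum_ky_ke^{-ik\cdot\xi},$$
and $|\hat\psi|\ge c$ on $Q$. Restricting the integral over $\Gamma$ to $2MQ$ and using Parseval's identity gives $\|RF_y\|_{L^2(Z)}^2\ge cM^{-3}\|y\|^2$.

*Lower entropy bound.* Poincaré's inequality on each cell, together with (26) and (24), gives
$$\|(I-P)RF_y\|_{L^2(Z)}\le Cl^{-1}\|F_y\|_{H^{1/2}}\le Cl^{-1}M^{-1/2}\|y\|.$$
Hence there is a constant $\gamma\le1$ such that $\|K_mF_y\|\ge cM^{-3/2}J(F_y)$ whenever $M\le\gamma l$. If $\gamma l\ge2$ and $j\le m$, we may take $M=\lceil\gamma\sqrt j/2\rceil$. Then (21) gives $e_j\ge cj^{-3/4}$.

*Upper entropy bound.* On a bounded smooth planar domain, the embedding $B^{s_1}_{p_1,q_1}\to B^{s_2}_{p_2,q_2}$ has entropy numbers of order $j^{-(s_1-s_2)/2}$, provided $s_1-s_2>2(1/p_1-1/p_2)_+$ [11, Section 3.3]. We apply this to $B^1_{1,\infty}(2\mathbb D)\to H^{-1/2}(2\mathbb D)$.

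The set $\{J\le1\}$ is bounded in the first space. For functions supported in $\overline{\mathbb D}$, a smooth cut-off shows that the norm of the second space is equivalent to that of $H^{-1/2}(\mathbb R^2)$. The centres of a covering can be moved into $\{J\le1\}$ at the cost of a factor $2$. Thus (24) gives $e_j\le Cj^{-3/4}$.

*Stability.* Let $\Phi=\pi$, and let $G_N$ be the centred Gaussian density with covariance $N^{-2}I$. Then $\|u-G_N*u\|_{L^1}\le CJ(u)/N$. Fourier inversion in polar coordinates gives $G_N*u=T_NRu$, where
$$(T_Nw)(x):=\int_ZN^2\phi\big(N(x\cdot\omega-t)\big)w(\varphi,t)\,dt\,d\varphi,\qquad\phi(t):=\frac1{4\pi^2}\int_{\mathbb R}|\sigma|e^{-\sigma^2/2+i\sigma t}\,d\sigma.$$
The Fourier transform of $T_Nw$ at $\sigma\omega$ is $e^{-\sigma^2/(2N^2)}$ times the Fourier transform of $w(\varphi,\cdot)$ at $\sigma$. By Plancherel's theorem, $\|T_Nw\|_{L^2}\le CN^{1/2}\|w\|_{L^2(Z)}$. Therefore
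$$\|T_NPRu\|_{L^1(\mathbb D)}\le CN^{1/2}\|K_mu\|.$$

It remains to treat $w=(I-P)Ru$. The $L^1$ Poincaré inequality and (26) give $\|w\|_{L^1(Z)}\le CJ(u)/l$, first for mollifications of $u$ and then in the limit.

Two integrations by parts show that $|\phi'(t)|\le C/(1+t^2)$. Let $(\varphi_j,t_j)$ be the centre of $Q_j$ and $\omega_j$ its direction. As $w$ has mean zero on each cell, we may subtract from the kernel its value at the centre. Since $N\le l$, we get for $x\in\mathbb D$
$$|(T_Nw)(x)|\le\sum_j\frac{CN^3/l}{1+N^2(x\cdot\omega_j-t_j)^2}\int_{Q_j}|w|.$$
Each fraction has integral at most $CN^2/l$ over $\mathbb D$. Hence $\|T_Nw\|_{L^1(\mathbb D)}\le CN^2J(u)/m$, and (11) follows. ∎

### B Proof of Proposition 2.4

The $j$-th entry of $K_mf_\alpha$ arises from $\delta\varepsilon_j$ by soft thresholding at $\alpha\sqrt j$. Write $\alpha=\delta(\tau m)^{-1/2}$. Then, almost surely,
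$$\mathrm{df}(\alpha)=\#\Big\{j:\varepsilon_j^2>\frac j{\tau m}\Big\},\qquad\|r_\alpha\|^2=\frac1m\sum_{j\le m}\Big(\varepsilon_j^2-\Big(\varepsilon_j^2-\frac j{\tau m}\Big)_+\Big).$$
Put
$$I_1(\tau)=\int_0^{1/\tau}\mathbb P(\varepsilon_1^2>u)\,du,\qquad I_2(\tau)=\int_0^{1/\tau}\mathbb E(\varepsilon_1^2-u)_+\,du.$$
For deterministic $\tau=\tau_m$ in a compact subset of $(0,\infty)$, Chebyshev's inequality and Riemann sums give
$$\mathrm{df}(\alpha)/m=\tau I_1(\tau)+o_{\mathbb P}(1),\qquad\|r_\alpha\|^2=1-\tau I_2(\tau)+o_{\mathbb P}(1).$$

As $\tau\to0$, we have $I_1\uparrow1$ and $I_2\to\frac12\mathbb E\varepsilon_1^4>2$. So there are $\tau_0\in(0,1/16]$ and $\eta>0$ with
$$\frac{1-\tau I_2(\tau)}{(1-\tau I_1(\tau))^2}\le1-2\eta\qquad\text{for }\tau\in[\tau_0,4\tau_0].$$
For large $m$ the grid contains a point with $\tau$ in this interval. With probability tending to one, this point is feasible in (4) and $\|r_{\alpha_{\rm gcv}}\|^2\le\Psi(\alpha_{\rm gcv})\le1-\eta$. Since $\|g^\delta\|\to1$ in probability, also $\|K_mf_{\rm gcv}\|\ge\eta/3$ with probability tending to one.

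The entries with $j\le\sqrt m$ contribute at most $m^{-1}\sum_{j\le\sqrt m}\varepsilon_j^2=o_{\mathbb P}(1)$ to $\|K_mf_{\rm gcv}\|^2$. Hence $\|f_{\rm gcv}\|_1\ge m^{1/4}\eta/4$ with probability tending to one. ∎
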